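# Data splitting in overparameterized regimes: the order of the risk for every spectrum and any number of machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging minimum norm interpolants fitted to disjoint blocks of data is a cheap form of regularization. Existing analyses need a regular spectrum and limit the number of blocks, or they are asymptotic. For Gaussian covariates in a Hilbert space we remove these restrictions. We give explicit upper and lower bounds for the excess risk, in probability, which match up to constants whenever the signal-to-noise ratio is bounded. They hold for every covariance and for any number $M$ of overparameterized machines with at least two observations each. The variance need not decay like $1/M$: it can stay constant over an arbitrarily long range of $M$, or decay like $(\log M)/M$ or $(\log M)^2/M$.

## 1 Introduction

When a sample of size $n$ is too large for one computer, one can cut it into $M$ blocks of size $b=n/M$, fit a model to each block and average the fits. For kernel ridge regression this costs no accuracy if $M$ is moderate [ZDW15]. Mücke, Reiss, Rungenhagen and Klein [MRRK21] observed that it can improve accuracy when the local fits interpolate.

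Their main theorem concerns subgaussian covariates with independent components and covariance $\Sigma$, and a random signal with covariance $\Theta$. It states that

$$
\mathrm{Bias}\lesssim \operatorname{tr}[\Sigma\Theta]\sqrt{\frac{\log(2M/\delta)}{b}},\qquad 
\mathrm{Var}\lesssim\tau^2\Big(\frac{k^*}{n}+\frac{n}{M^2R_{k^*}}\Big), \tag{1.1}
$$

with probabilities $1-\delta$ and $1-7Me^{-cb}$, respectively. Here $\tau^2$ is the noise level, and $k^*$ and $R_k$ are the effective dimension and rank of [BLLT20]. The variance bound needs $k^*$ to be at most a fixed fraction of $b$. This excludes exponential decay and large spectral gaps near the index $b$. The bound is also empty unless $b\gtrsim\log M$. The bias bound is false as stated, as we show in Section 5.

Much more is now known in regular situations. Patil, Du and Kuchibhotla [PDK23] found the limiting risk of this estimator in the proportional regime for well-conditioned covariances; see also [AZP24]. For one machine there are matching bounds [TB23], dimension-free deterministic equivalents [CM24, MS24, Che26] and distributional approximations [HX23], each under regularity conditions on the spectrum. These works suggest that the average has the bias of a ridge estimator and a variance proportional to $1/M$. We show how both predictions must be modified to hold in general.

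**Contributions.**

**1.** For Gaussian covariates and bounded signal-to-noise ratio, the excess risk has the order $\mathcal B+\tau^2\mathcal V$ in probability, with $\mathcal B$ and $\mathcal V$ given in (3.2). The only restriction on $(\Sigma,n,M)$ is $2\le b<\operatorname{rank}\Sigma$.

**2.** The formula identifies a plateau on which more machines do not help, two logarithmic factors in the variance and one in the mean of the estimator. Up to constants, there are no other corrections.

**3.** We obtain a necessary and sufficient condition for consistency, and the best rates achievable by splitting under polynomial and exponential decay.

Our design assumption is stronger than that of [MRRK21]. Section 5 shows that no theorem valid for all $M$ can hold in their class.

**Organization.** Section 2 describes the model and Section 3 states the results. Section 4 treats efficiency and Section 5 compares with earlier work. The Appendix proves the results of Section 3.

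**Notation.** We write $\lesssim$ and $\simeq$ for inequality and equality up to positive constants. Constants are universal unless stated otherwise, and $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$. A nonnegative random variable $Z$ depending on the model is *tight* if $\mathbb P(Z>C_\delta)\le\delta$ for every $\delta>0$, where $C_\delta$ does not depend on the model. We write $Z\simeq_{\mathbb P}z$ if $Z/z$ and $z/Z$ are tight.

## 2 Setup

### 2.1 Linear Regression

We observe $n$ independent copies of $(x,y)$, where $y=\langle\beta^*,x\rangle+\varepsilon$ and $x$ lies in a real separable Hilbert space $\mathcal H$.

**Assumption 2.1.**

1. $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is trace class of rank $d\le\infty$. Its positive eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $v_j$.
2. $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^2\mid x]=\tau^2$.
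3. $\beta^*$ is independent of the covariates and the noise, and $\mathbb E[\beta^*\otimes\beta^*]=\Theta$.

A deterministic signal corresponds to $\Theta$ of rank one. We put

$$\theta_j^2=\lambda_j\langle v_j,\Theta v_j\rangle,\qquad S=\sum_j\theta_j^2=\operatorname{tr}[\Sigma\Theta].$$

### 2.2 Distributed Ridgeless Regression

Machine $m$ holds $b=n/M$ observations, with design $X_m:\mathcal H\to\mathbb R^b$ and responses $\mathbf Y_m$. The estimator is $\bar\beta_M=M^{-1}\sum_mX_m^\dagger\mathbf Y_m$.

**Assumption 2.2.** $2\le b<d$.

Both assumptions hold throughout. Let $P_m$ be the orthogonal projection onto $\ker X_m$, and let $\bar P=M^{-1}\sum_mP_m$. Given the covariates, the excess risk is

$$\mathcal E_M:=\mathbb E_{\beta^*,\varepsilon}\|\Sigma^{1/2}(\bar\beta_M-\beta^*)\|^2=\mathrm{Bias}+\mathrm{Var},$$

where

$$
\mathrm{Bias}=\|\Sigma^{1/2}\bar P\,\Theta^{1/2}\|_{\rm HS}^2,\qquad 
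\mathrm{Var}=\frac{\tau^2}{M^2}\sum_{m=1}^MV_m,\qquad V_m=\|\Sigma^{1/2}X_m^\dagger\|_{\rm HS}^2 .
$$

These expressions, and our results, make sense for every bounded positive semidefinite $\Theta$.

## 3 Main Results

We give the upper bound, evaluate it in infinite and finite dimension, and then state the matching lower bound.

### 3.1 A General Error Bound

**Definition 3.1 (Effective regularization).** For $s>0$ let $p_j(s)=\lambda_j/(\lambda_j+s)$ and $q_j(s)=1-p_j(s)$. Let $\kappa$ solve $\sum_jp_j(\kappa)=b$, and set

$$p_j=p_j(\kappa),\qquad q_j=q_j(\kappa),\qquad D=\sum_jp_j^2 .$$

These quantities are standard, see [CM24]. The next three measure how much of the spectrum lies near $\kappa$.

**Definition 3.2 (Spectral margins).**

$$\nu=\sum_{j\le b}q_j=\sum_{j>b}p_j,\qquad \nu_-=\sum_{j<b}q_j,\qquad \nu_+=\sum_{j>b+1}p_j .$$

Since $b-D=\sum_jp_jq_j$ and $p_b+q_{b+1}\ge1$, we have

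$$\nu\le b-D\le2\nu. \tag{3.1}$$

With the convention $\nu/0=\infty$, put

$$
\ell_\pm(U)=\log\Big(e+\min\Big\{U\nu,\frac{\nu}{\nu_\pm}\Big\}\Big),\qquad L_j=\log\Big(e+\frac{\nu}{\nu_-+q_j}\Big),
$$

and define

$$
\mathcal B=\sum_j\theta_j^2q_j^2L_j^2,\qquad \mathcal V=\frac{D\,\ell_-(M)\,\ell_+(M)}{1+M\nu}. \tag{3.2}
$$

**Theorem 3.3.** There is a universal constant $C$ such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\mathrm{Bias}\le C\mathcal B+C\delta^{-2}S\,\mathcal V,\qquad \mathrm{Var}\le C\delta^{-2}\tau^2\mathcal V .$$

If $\nu\ge2$, then $\nu_\pm\ge\nu/2$. All logarithms are then of order one and $\mathcal V\simeq D/(M(b-D))$, which is the expression suggested by earlier work. For large $\nu$ the confidence also improves, uniformly in $M$.

**Proposition 3.4.** There are universal constants $c,\nu_0$ such that for $\nu\ge\nu_0$ and $1\le r\le c\nu$, with probability at least $1-2e^{-r}$,

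$$\mathrm{Bias}\lesssim\mathcal B\Big(1+\frac{r^2b}{M\nu}\Big),\qquad \mathrm{Var}\lesssim\tau^2\mathcal V .$$

The main difficulty is the case of bounded $\nu$. There the local risks do not concentrate, and a few machines can dominate the average.

### 3.2 Infinite Dimension

In this subsection $\Theta=\Sigma^\alpha$ with $\alpha\ge0$, and constants may depend on $\alpha$ and on the decay exponent $a$.

**Proposition 3.5.**

1. Let $\lambda_j=j^{-a}$ with $a>1$ and $a(1+\alpha)-1\ne2a$. Put $\gamma=\min\{a(1+\alpha)-1,\,2a\}$. Then $\mathcal B\simeq b^{-\gamma}$ and $\mathcal V\simeq b/n$.
2. Let $\lambda_j=e^{-aj}$ with $a>0$. Then $e^{-2ab}\lesssim\mathcal B\lesssim e^{-ab}$ and $\mathcal V\simeq b^2/n$.

In the second case the best block size has order $\log n$, so the number of machines is exponential in $b$.

### 3.3 Finite Dimension

In the strong-weak-features model of [RMR21, MRRK21], one has $\lambda_j=1$ for $j\le F$ and $\lambda_j=\rho\le 1$ for $F<j\le d$.

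**Proposition 3.6.**

1. If $F=b$, $d\ge b+2$ and $\rho F(d-F)\le1$, then
$$\mathcal V\simeq\frac{b}{1+M\sqrt{\rho F(d-F)}} .$$
2. If $F=d=b+1$, then $\mathcal V\simeq b\log(e+M)/M$.
3. If $F=b-1$, $d=b+1$ and $\rho\le1/n$, then $\mathcal V\simeq b\log^2(e+M)/M$.

The first case also shows that the factor $\delta^{-2}$ in the variance bound cannot be improved. Take $M=1$ and $b=2$, and let $\rho\to0$. Then $V_1\to\operatorname{tr}(Z^TZ)^{-1}$ for a square standard Gaussian matrix $Z$, and this limit dominates $1/\chi_1^2$.

### 3.4 Lower Bound

**Theorem 3.7.** There are universal constants $c,C>0$, and constants $c_\delta>0$ depending only on $\delta\in(0,1)$, such that with probability at least $1-\delta$,

$$\mathrm{Bias}\ge c\mathcal B-C\delta^{-2}S\,\mathcal V,\qquad \mathrm{Var}\ge c_\delta\tau^2\mathcal V .$$

**Corollary 3.8 (Order of the risk).** If $\tau>0$ and $S\le s_0\tau^2$, then

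$$\mathcal E_M\simeq_{\mathbb P}\mathcal B+\tau^2\mathcal V,$$

with constants depending only on $s_0$ and the confidence level. Along any sequence of such models, $\mathcal E_M\to0$ in probability if and only if $\mathcal B+\tau^2\mathcal V\to0$.

**Corollary 3.9 (Optimal number of machines).** Fix $\tau>0$, and discard leftover observations when $b$ does not divide $n$. In the two cases of Proposition 3.5, the smallest order of the risk is, respectively,

$$
n^{-\gamma/(1+\gamma)}\ \text{ at }M_{\rm opt}\simeq n^{\gamma/(1+\gamma)},\qquad\text{and}\qquad \frac{\log^2n}{n}\ \text{ at }M_{\rm opt}\simeq\frac n{\log n}.
$$

## 4 Remarks about efficiency

In a Gaussian sequence model with $n$ observations, shrinking the $j$-th coordinate by $p_j$ gives variance $\tau^2D/n$. By (3.2), the averaged interpolant has the variance that this rule would have with

$$n_{\rm eff}=\frac{1+M\nu}{\ell_-(M)\,\ell_+(M)}$$

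observations. For $\nu\ge2$, a machine therefore contributes about $\nu$ of its $b$ observations. For $\nu\ll1$, averaging gives no gain in the order of the variance until $M$ reaches $1/\nu$.

In [MRRK21], efficiency is the ratio $\mathcal E_1/\mathcal E_M$ at fixed $n$. Corollary 3.8 gives $\mathcal E_1\simeq_{\mathbb P}1$ under polynomial decay and $\mathcal E_1\simeq_{\mathbb P}n$ under exponential decay. The optimal efficiency thus has order $M_{\rm opt}$ in the first case and $M_{\rm opt}^2$ in the second.

## 5 Discussion

**Comparison to the variance bound in (1.1).** Write $k=k^*$ and $T=\sum_{j>k}\lambda_j$, so that $R_k=T^2/\sum_{j>k}\lambda_j^2$. The hypothesis of [MRRK21] is that $k\le b/c_2$ and $T\ge a_0b\lambda_{k+1}$, for constants $a_0,c_2>1$.

From $b\ge T/(\kappa+\lambda_{k+1})$ we get $p_{k+1}\le1/a_0$ and $\kappa\gtrsim T/b$. Hence $\nu\ge(b-k)q_{k+1}\gtrsim b$ and $D\lesssim k+b^2/R_k$. For Gaussian covariates and large $b$, Proposition 3.4 therefore recovers their bound, without the factor $M$ in the failure probability.

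**Comparison to the bias bound in (1.1).** Take $\Sigma=\mathrm{Id}_d$, $\Theta=\mathrm{Id}_d/d$ and $d\ge2b$. Since $\operatorname{tr}\bar P=d-b$, almost surely

$$\mathrm{Bias}=d^{-1}\operatorname{tr}\bar P^2\ge(1-b/d)^2\ge1/4 .$$

This contradicts (1.1) for fixed $M$ and large $b$. The argument in the October 2021 version of [MRRK21] uses $|\operatorname{tr}A|=\|A\|$ for operators of rank one, which fails unless $A$ is self-adjoint. Corollary 3.9 replaces the rate $n^{-1/3}$ derived there for a fixed polynomial spectrum, and shows that the exponent saturates at $\gamma=2a$.

**Comparison to deterministic equivalents.** Where they apply, the results of [PDK23, CM24, MS24, Che26] give sharp constants and allow non-Gaussian designs. Ours do neither. However, the variance $\tau^2D/(M(b-D))$ that they suggest can be too large or too small by an unbounded factor, by Proposition 3.6 and the two theorems. Likewise, the usual surrogate $\kappa(\Sigma+\kappa)^{-1}$ for $\mathbb EP_m$ (see [DLM20, DR22]) misses the factors $L_j$.

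Exact expectations would not suffice either, since $\mathbb EV_m=\infty$ in the second case of Proposition 3.6. For one machine and isotropic covariates, such polynomial tails are studied in [ZL26].

**The design assumption.** Let $\Sigma=\mathrm{Id}_d$, and let the coordinates be independent with law $\frac12\mathcal N(0,\epsilon^2)+\frac12\mathcal N(0,2-\epsilon^2)$. They are subgaussian uniformly in $\epsilon$. If $M\ge2^d$, then with probability at least $1-1/e$ some row $x$ is drawn entirely from the narrow component. The machine holding it has $V_m\ge\|x\|^{-2}$, which diverges as $\epsilon\to0$.

So no bound in terms of $\Sigma,n,M$ and the subgaussian constant can hold for all $M$. We leave open the extension to designs with bounded densities, and the sharp order of the bias when $\nu$ is bounded and $S/\tau^2$ is not.

## Appendix A. Proofs of Section 3

Sections A.1–A.3 concern one machine. The two central estimates are Lemma A.4, on truncated moments, and Lemma A.6, on the mean projection. Section A.4 sums over the machines.

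We may restrict to the closure of the range of $\Sigma$. Replacing $(\Sigma,\Theta)$ by $(\Sigma/\kappa,\kappa\Theta)$, we may also assume $\kappa=1$. Put $w_j(s)=p_j(s)q_j(s)$, $w_j=w_j(1)$ and $\bar s=\max\{s,1/s\}$. Then $p_j(s)=p_j/(p_j+sq_j)$, so

$$
\frac{p_j(s)}{p_j},\ \frac{q_j(s)}{q_j},\ \frac{w_j(s)}{w_j}\in[1/\bar s,\bar s]. \tag{A.1}
$$

We write $X,P,V$ for the quantities of one machine, and set

$$P_{ij}=\langle v_i,Pv_j\rangle,\qquad \mu_j=\mathbb EP_{jj},\qquad Y_j=\lambda_j^{-1}\sum_{i\ne j}\lambda_iP_{ij}^2 .$$

We use standard facts about $Z=\sum_jc_jg_j^2$, where the $g_j$ are independent standard normal, $0\le c_j\le c_*$ and $\sum_jc_j=m$:

$$
\|Z\|_r\lesssim m+rc_*,\qquad \|1/Z\|_r\lesssim\frac1m\ \text{ if } 1\le r\le\frac m{4c_*},\qquad \mathbb P(Z\le\delta m)\lesssim\sqrt\delta. \tag{A.2}
$$

They follow from $\mathbb Ee^{-tZ}=\prod_j(1+2tc_j)^{-1/2}$, and they persist when one $g_j^2$ is replaced by a $\chi_3^2$ variable. In particular, $\mathbb E\min\{Z,t\}\simeq\min\{m,t\}$.

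### A.1 A change of variables

Let $K_j$ be independent with $\mathbb P(K_j>s)=p_j(s)$, as in Pareto order sampling [Ros97]. The set $\mathcal K(s)=\{j:K_j>s\}$ is almost surely finite. Let $K$ be the $b$-th largest of the $K_j$, and let $I$ be its index. Then

$$\mathbb P(K\in ds,\,I=i)=\pi_i(s)w_i(s)\frac{ds}s,\qquad \pi_i(s)=\mathbb P\big(|\mathcal K(s)\setminus\{i\}|=b-1\big).$$

Let $\phi$ be the standard normal density. Given $(K,I)$, take independent $g_j$, with density $\phi(t)$ for $j\ne I$ and $t^2\phi(t)$ for $j=I$. Put $Q=\sum_jw_j(K)g_j^2$. Finally, let $\omega>0$ have conditional density

$$2\phi(\omega Q-1/\omega)\big(q_I(K)\,\omega^{-2}+p_I(K)\,Q\big). \tag{A.3}$$

Set $N=\omega Q-1/\omega$ and $R=\omega^2Q$, so that $R+1/R=2+N^2/Q$. In the variable $N$, the density (A.3) becomes

$$2\phi(N)\,\frac{q_I(K)+p_I(K)R}{1+R}. \tag{A.4}$$

Changing the sign of $N$ replaces $R$ by $1/R$, and the two fractions add up to one. Thus (A.3) has total mass one and $N^2\sim\chi_1^2$. This is the two-root device for inverse Gaussian laws [MSH76].

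The following auxiliary lemma is a computation of Kac–Rice type. An approximate description of the same shape as part (i) appears in [HX23].

**Lemma A.1.** Let $d\ge b$. Let $X$, $\xi\sim\mathcal N(0,\mathrm{Id}_b)$ and $\chi^2\sim\chi^2_{b+1}$ be independent, and put $\Lambda_\beta=1+\|\Sigma^{1/2}(X^\dagger\xi-P\beta)\|^2$.

(i) $X^\dagger\xi$ has the law of $\omega\sum_j\frac{\sqrt{\lambda_j}}{\lambda_j+K}\,g_jv_j$, and $\Lambda_0/\chi^2$ has the law of $\omega^2$.

(ii) If $\vartheta=\Sigma^{1/2}\beta$ has norm at most one, with coordinates $\vartheta_j$, then for all measurable $f\ge0$,

$$\mathbb Ef(\Lambda_\beta/\chi^2)\le4\,\mathbb E\big[f(\omega^2)\,e^{NG_1+G_2/\omega}\big],\qquad G_1=\sum_j\vartheta_jq_j(K)g_j,\quad G_2=\sum_j\vartheta_jg_j .$$

*Proof.* Write $\hat\beta=X^\dagger(X\beta+\xi)=X^T\zeta$, and let $x_1,\dots,x_b$ be the rows of $X$. Given $X$, the vector $\zeta$ has density $\det(XX^T)\prod_k\phi(\langle x_k,X^T\zeta-\beta\rangle)$. The law of $X$ is invariant under rotations of $\mathbb R^b$. In polar coordinates, with $x=x_1$, we therefore get

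$$\mathbb Ef(\hat\beta)=|\mathbb S^{b-1}|\int_0^\infty r^{b-1}\,\mathbb E\Big[f(rx)\det(XX^T)\prod_{k\le b}\phi(\langle x_k,rx-\beta\rangle)\Big]dr .$$

Fix $x$ and $r$, and put $\eta=\Sigma^{1/2}(rx-\beta)$ and $\Lambda=1+\|\eta\|^2$. For $k\ge2$, the $k$-th factor has mean $(2\pi\Lambda)^{-1/2}$. It tilts the law of $x_k$ to $\mathcal N(0,\Gamma)$, where $\Gamma=\Sigma^{1/2}(\mathrm{Id}-\eta\otimes\eta/\Lambda)\Sigma^{1/2}$.

By the Cauchy–Binet formula in an eigenbasis of $\Gamma$, the tilted mean of $\det(XX^T)$ is

$$(b-1)!\,[t^{b-1}]\ \det(\mathrm{Id}+t\Gamma)\,\langle x,(\mathrm{Id}+t\Gamma)^{-1}x\rangle,$$

where $[t^{b-1}]$ extracts a coefficient. Let $H=(\mathrm{Id}+t\Sigma)^{-1}$. By the Sherman–Morrison formula this mean equals $(b-1)!\,J(\eta)/\Lambda$, where

$$J(\eta)=[t^{b-1}]\ \det(\mathrm{Id}+t\Sigma)\Big\{(1+\langle\eta,H\eta\rangle)\langle x,Hx\rangle+t\langle x,H\Sigma^{1/2}\eta\rangle^2\Big\}.$$

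Let $\mathsf e_i=[t^{b-1}]\prod_{j\ne i}(1+t\lambda_j)$. Since $H+t\Sigma H=\mathrm{Id}$,

$$J(r\Sigma^{1/2}x)=\sum_i\mathsf e_i\langle x,v_i\rangle^2\big(1+\lambda_ir^2\|x\|^2\big). \tag{A.5}$$

The difference $J(\eta)-J(0)$ is a quadratic form in $\eta$. It is nonnegative because $J\ge0$ everywhere. It is at most $\|\eta\|^2J(0)$, because $\Gamma\preceq\Sigma$ and the Gram determinant is convex in each row. For $\|\vartheta\|\le1$ it follows that

$$J(r\Sigma^{1/2}x-\vartheta)\le4J(r\Sigma^{1/2}x). \tag{A.6}$$

Now adjoin the variable $\tilde\omega=(\Lambda_\beta/\chi^2)^{1/2}$. Given $\Lambda_\beta=\Lambda$, its density is proportional to $\Lambda^{(b+1)/2}\omega^{-b-2}e^{-\Lambda/2\omega^2}$. The powers of $\Lambda$ cancel. For a constant $c_b$ depending only on $b$, we obtain

$$\mathbb Ef(\hat\beta,\tilde\omega)=c_b\iint r^{b-1}\omega^{-b-2}\,\mathbb E\Big[f(rx,\omega)\,\phi\big(r\|x\|^2-\langle x,\beta\rangle\big)e^{-\Lambda/2\omega^2}J(\eta)\Big]dr\,d\omega .$$

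Substitute $r=\omega/s$, so that $r^{b-1}\omega^{-b-2}dr$ becomes $\omega^{-2}s^{-b}\,ds/s$. For $\beta=0$,

$$\phi(r\|x\|^2)e^{-\Lambda/2\omega^2}=\phi\big(r\|x\|^2-1/\omega\big)\exp\Big(-\frac{\|x\|^2}s-\frac{\langle x,\Sigma x\rangle}{2s^2}\Big).$$

The last exponential has mean $\prod_jq_j(s)$. It tilts $x$ to $\sum_j\sqrt{\lambda_j}\,q_j(s)g_jv_j$ with standard normal $g_j$. In these variables $\langle x,v_i\rangle^2=s\,w_i(s)g_i^2$ and $r\|x\|^2=\omega Q$. Moreover,

$$s^{1-b}\,\mathsf e_i\prod_jq_j(s)=\pi_i(s)q_i(s).$$

By (A.5), the resulting weight is $c_b/2$ times the joint law of $(K,I,g,\omega)$. Taking $f=1$ gives $c_b=2$, and (i) follows.

For general $\beta$, the two Gaussian factors are multiplied by at most

$$\exp\big(r\|x\|^2\langle x,\beta\rangle+r\langle\Sigma^{1/2}x,\vartheta\rangle/\omega^2\big)=e^{NG_1+G_2/\omega}.$$

Together with (A.6), this proves (ii). ∎

**Removing one column.** As in [BLLT20], let $\xi_j=Xv_j/\sqrt{\lambda_j}$ and let $X_{-j}$ be the restriction of $X$ to $v_j^\perp$. These are independent. The vector $v_j-\sqrt{\lambda_j}X_{-j}^\dagger\xi_j$ spans $\ker X\ominus\ker X_{-j}$, so $Pv_j$ is the projection of $v_j$ onto it. By Lemma A.1(i), jointly in law,

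$$P_{jj}=q_j(K/R),\qquad Y_j=P_{jj}^2\,\omega^2\sum_{i\ne j}p_i(K)^2g_i^2. \tag{A.7}$$

Here the auxiliary variables are built from the spectrum without $\lambda_j$. We call this the *deleted model*. The numbers $p_i,q_i,\nu$ always refer to the full spectrum.

**The location of $K$.** Define

$$h(s)=\prod_{j\le b}(p_j+sq_j)^{-1}\prod_{j>b}(q_j+p_j/s)^{-1},\qquad q_\le(s)=\sum_{j\le b}q_j(s),\qquad p_>(s)=\sum_{j>b}p_j(s).$$

As a function of $\log s$, the function $-\log h$ has first derivative $q_\le-p_>$ and second derivative $\sum_jw_j(s)$. Hence $h\le h(1)=1$. For every finite set $E$,

$$\mathbb P(\mathcal K(s)=E)=h(s)\,s^{b-|E|}\,\mathbb P(\mathcal K(1)=E). \tag{A.8}$$

In both the full and the deleted model, $K>s$ forces $|\mathcal K(s)|\ge b$, and $K\le s$ forces $|\mathcal K(s)|\le b$. Therefore

$$\mathbb P(K>s)\le h(s)\quad(s\ge1),\qquad \mathbb P(K\le s)\le h(s)\quad(s\le1). \tag{A.9}$$

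### A.2 Large margin

**Lemma A.2.** There are $c>0$ and $\nu_0\ge\max\{2,1/c\}$ such that for $\nu\ge\nu_0$ and $1\le r\le c\nu$,

$$\|V\|_r\lesssim\frac D\nu,\qquad \mu_j\simeq q_j,\qquad \operatorname{var}(P_{jj})+\mathbb EY_j\lesssim\frac D\nu,\qquad \|P_{jj}^2+Y_j\|_r\lesssim\frac{q_j^2b}\nu .$$

Moreover, $D/(\nu V)$ is tight.

*Proof.* We begin with estimates valid in both models. By (3.1) and (A.1), $\sum_jw_j(e^t)\ge\nu e^{-|t|}$. Integrating twice and using (A.9) gives

$$\mathbb P(\log\bar K>t)\le2\exp\big(-\nu\min\{t^2,t\}/3\big).$$

Next, $Q$ is within a factor $\bar K$ of $\sum_iw_ig_i^2$. The weights are at most $1/4$, and their sum lies in $[\nu-1/4,2\nu]$, so (A.2) applies. Finally, $\bar R-1\le|N|/\sqrt Q+N^2/Q$.

By Hölder's inequality, $\bar K$, $Q/\nu$, $\nu/Q$ and $\bar R$ are bounded in $L^r$ for $r\le c\nu$. After decreasing $c$, so is each product of them used below. For $\nu_0$ large, the same estimates give $\|\bar K\bar R-1\|_2\lesssim\nu^{-1/2}$.

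Write $V=\sum_jV^{(j)}$, where $V^{(j)}$ is the variance of the Gaussian variable $\sqrt{\lambda_j}\langle v_j,X^\dagger\xi\rangle$ given $X$. By Lemma A.1(i),

$$\|V^{(j)}\|_r\,\|\chi_1^2\|_r=\|\omega^2p_j(K)^2g_j^2\|_r\le p_j^2\,\|\bar K^2R/Q\|_{2r}\,\|\chi_3^2\|_{2r}\lesssim rp_j^2/\nu .$$

Since $\|\chi_1^2\|_r\simeq r$, summing over $j$ bounds $\|V\|_r$.

Let $Y=\|\Sigma^{1/2}X^\dagger\xi\|^2$. In the representation, $Y\ge\bar K^{-2}(R/Q)\sum_jp_j^2g_j^2$, so $D/(\nu Y)$ is tight by (A.2). Since $Y/V$ has mean one, $D/(\nu V)$ is tight.

By (A.7), $P_{jj}/q_j$ lies between $(\bar K\bar R)^{-1}$ and $\bar K\bar R$, and

$$|P_{jj}-q_j|\le w_j(\bar K\bar R-1),\qquad Y_j\le q_j^2\,\bar K^4\bar R^3Q^{-1}\sum_{i\ne j}p_i^2g_i^2 .$$

The remaining claims follow from Hölder's inequality and (A.2), using $w_j^2\le D\le b$ and $\nu\le b$. ∎

### A.3 Bounded margin

Throughout this subsection, $\nu<\nu_0$. Put

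$$\sigma(s)=\big[(1+\nu s)(1+\nu_-s)(1+\nu/s)(1+\nu_+/s)\big]^{-1/2}.$$

**Lemma A.3.** For all $s>0$ we have $(1+q_\le(s))^2h(s)\lesssim\sigma(s)^2$. Moreover,

$$h(s)\ge\frac{e^{-\nu_-s}}{1+\nu s}\quad(s\ge1),\qquad h(s)\ge\frac{e^{-\nu_+/s}}{1+\nu/s}\quad(s\le1). \tag{A.10}$$

*Proof.* Let $s\ge1$. The second product in $h$ is at least one. Treating the factor $j=b$ of the first product separately gives (A.10).

If $q_{b+1}\ge1/8$, the second product is at most $e^{8\nu}$. Also,

$$\prod_{j\le b}\big(1+(s-1)q_j\big)\ge1+(s-1)\nu+\tfrac12(s-1)^2\nu\nu_-,$$

because $\sum_{j\le b}q_j(\nu-q_j)\ge\nu\nu_-$. Hence $h\lesssim\sigma^2$.

If $q_{b+1}<1/8$, then $\nu>7/8$. The AM–GM inequality gives $q_j+p_j/s\ge s^{-p_j}$, and Bernoulli's inequality gives $1+(s-1)q_j\ge(s/8)^{8q_j}$ for $j\le b$. Thus $h(s)\lesssim s^{-7\nu}\le s^{-2}\lesssim\sigma(s)^2$.

For $s\le1$, exchange $p$ with $q$, $s$ with $1/s$, and the two ranges of indices.

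It remains to insert the factor $(1+q_\le)^2$, which is bounded for $s\le e$. For $s\ge e$, integrate the derivative of $-\log h$ over $[s/e,s]$. This gives $h(s)\le h(s/e)\,e^{\nu-q_\le(s)/e}$, and $\sigma(s/e)\simeq\sigma(s)$. ∎

Let $a_i=p_i\pi_i(1)\le p_i$ and $A(s)=\sum_ia_iq_i(s)$. The function $A$ is increasing. By (A.8), $\pi_i(s)w_i(s)=h(s)a_iq_i(s)$, so $hA$ is the density of $K$ with respect to $ds/s$.

In the full model, $\mathbb P(K\le s)\le\nu s$ for all $s$. For $s\ge1$ this follows from $\mathbb P(K\le s)\le q_\le(s)$. For $s<1$ it follows from (A.8) and the case $s=1$. Combining this with (A.9) and Lemma A.3, we see that

$$\nu K\ \text{ and }\ 1/(\nu K)\ \text{ are tight.} \tag{A.11}$$

Choose a universal $C_0\ge4\nu_0^2$ with $\mathbb P(C_0^{-1}\le\nu K\le C_0)\ge1/2$. Since $h\le1$,

$$A(y_0)\gtrsim1,\qquad y_0:=C_0/\nu. \tag{A.12}$$

**A double integral.** For $s,u>0$, define $y>z>0$ by $yz=s^2$ and $y+z=2s(1+u)$. Then

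$$1+2uw_j(s)=\frac{(\lambda_j+y)(\lambda_j+z)}{(\lambda_j+s)^2},\qquad h(s)\prod_j\big(1+2uw_j(s)\big)^{-1/2}=\sqrt{h(y)h(z)} .$$

Let $\mathbb E_0$ refer to independent standard normal $g_j$, and put $Q_s=\sum_jw_j(s)g_j^2$. For $f\ge0$ we obtain

$$\iint h(s)\,\mathbb E_0\big[e^{-uQ_s}f(s,u,g)\big]\,du\,\frac{ds}s=\int\mathbb Ef(s,u,\tilde g)\,d\Pi. \tag{A.13}$$

Here the $\tilde g_j$ are independent centered normal variables with variances $(1+2uw_j(s))^{-1}\le1$, and

$$d\Pi=\sqrt{h(y)h(z)}\ \frac{y-z}{4\sqrt{yz}}\ \frac{dy}y\frac{dz}z=\sqrt{h(y)h(z)}\ \frac{dy}y\,du .$$

**Lemma A.4 (Truncated moments).** Let $\Phi(U)=U\ell_-(U)\ell_+(U)/(1+U\nu)$. For $U\ge1$ and $S>0$,

$$\mathbb E\min\{1+V,\,bU^2\}\simeq b\,\Phi(U),\qquad \mathbb E\min\Big\{S^{-1}\sum_j\theta_j^2Y_j,\ bU^2\Big\}\lesssim b\,\Phi(U).$$

*Proof.* Put $\Psi(U)=\int A(y)e^{-u/U}d\Pi$. We reduce both claims to $\Psi\simeq\Phi$, and then prove this relation.

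*Step 1: the noise.* Let $Q'=(Q^2+U^{-2})^{1/2}$. Completing the square in (A.3) gives

$$\mathbb E\big[e^{-\omega^2/2U^2}\mid K,I,g\big]=e^{-(Q'-Q)}\Big(1-p_I(K)\frac{Q'-Q}{Q'}\Big).$$

We have $Q'-Q\le1$ and $Q'-Q\simeq U^{-2}/(Q+1/U)$. Since $\min\{t,1\}\simeq1-e^{-t/2}$,

$$
\mathbb E\big[\min\{\omega^2,U^2\}\mid K,I,g\big]\simeq\frac1{Q+1/U}+\frac{p_I(K)}{(Q+1/U)^2}=\int_0^\infty\big(1+up_I(K)\big)e^{-u(Q+1/U)}du. \tag{A.14}
$$

Take expectations, apply (A.13) and use the identity

$$q_i(s)\big(1+up_i(s)\big)\,\mathbb E\tilde g_i^2=\tfrac12\big(q_i(y)+q_i(z)\big).$$

As $A(z)\le A(y)$, this yields $\mathbb E\min\{\omega^2,U^2\}\simeq\Psi(U)$.

For $b\ge2$ we have $\mathbb E[1/\chi^2]=1/(b-1)$, so $\mathbb E\min\{t/\chi^2,U^2\}\simeq\min\{t/b,U^2\}$ for all $t>0$. Given $X$, the variable $\Lambda_0-1$ is a Gaussian quadratic form with mean $V$. Lemma A.1(i) and (A.2) now give

$$\mathbb E\min\{1+V,bU^2\}\simeq b\,\Psi(U).$$

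*Step 2: the signal.* Let $\|\vartheta\|\le1/4$ in Lemma A.1(ii). On the event $\omega\ge1$,

$$NG_1+G_2/\omega\le N^2/4+G_1^2+G_2^2+1/4 .$$

Multiply (A.3) by $e^{N^2/4}$ and pass to the variable $\sqrt2\,\omega$. The result is $\sqrt2$ times the density (A.3) with $Q/2$ in place of $Q$. So the upper bound in (A.14) survives this weight.

After (A.13), the variables $G_1,G_2$ are centered normal with variances at most $1/16$. Hölder's inequality gives $\mathbb E[\tilde g_i^2e^{G_1^2+G_2^2}]\lesssim\mathbb E\tilde g_i^2$. Values of $\Lambda_\beta/\chi^2$ below one contribute at most one, so

$$\mathbb E\min\{\Lambda_\beta,bU^2\}\lesssim b\,(1+\Psi(U)).$$

By symmetry of $\xi$, we have $\Lambda_\beta\ge\|\Sigma^{1/2}P\beta\|^2$ with conditional probability at least $1/2$. Choose $\vartheta_j=\pm\theta_j/(4\sqrt S)$ with independent random signs for finitely many $j$, and $\vartheta_j=0$ otherwise. The mean of $\|\Sigma^{1/2}P\beta\|^2$ over the signs is $\sum_j\vartheta_j^2(P_{jj}^2+Y_j)$. By the Paley–Zygmund inequality, half of this mean is reached with probability at least $1/12$.

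Monotone convergence now bounds the second expectation in the lemma by a multiple of $b(1+\Psi(U))$. Since $\Phi(U)\gtrsim1$, it remains to prove $\Psi\simeq\Phi$.

*Step 3: upper bound for $\Psi$.* From $a_i\le p_i$ we get $A(y)\le2\nu(1+y)$ and $A(y)\le q_\le(y)+\nu$. By Lemma A.3,

$$A(y)\sqrt{h(y)}\lesssim\tilde\sigma(y):=\min\{1,\nu(1+y)\}\,\sigma(y),\qquad \int_0^\infty\tilde\sigma(y)\frac{dy}y\lesssim1+\nu\log(e+1/\nu)\lesssim1 .$$

The second form of $d\Pi$ and $h\le1$ give $\Psi(U)\lesssim U$. This is the claim when $U\nu\le1$.

Let $U\nu>1$. We use the elementary bound

$$\int_1^\infty\frac{\min\{U\nu,\sqrt t\}}{\sqrt{t(1+t\nu_\pm/\nu)}}\,\frac{dt}t\lesssim\ell_\pm(U). \tag{A.15}$$

Fix $y$, put $m(y)=\min\{U\nu,\sqrt{1+\nu y}\}$, and consider $\int\sqrt{h(z)}\,e^{-u/U}du$. On the range $z\ge\nu$ we have $u\le\sqrt{y/\nu}$, so this range contributes at most $m(y)/\nu$. On the range $z<\nu$,

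$$\frac{y-z}{4\sqrt{yz}}\,e^{-u/U}\le\min\{\sqrt{y/z},\,U\}\le\frac{m(y)}\nu\min\{U\nu,\sqrt{\nu/z}\}.$$

By Lemma A.3 and (A.15) with $t=\nu/z$, this range contributes at most a multiple of $m(y)\ell_+(U)/\nu$.

Finally, $\int\tilde\sigma(y)m(y)\,dy/y\lesssim\ell_-(U)$. Indeed, $m(y)\le\sqrt2$ for $y\le1/\nu$, and (A.15) with $t=\nu y$ covers the rest. Thus $\Psi(U)\lesssim\ell_-(U)\ell_+(U)/\nu$.

*Step 4: lower bound for $\Psi$.* We use (A.10) and (A.12). If $U\nu\le1$, restrict to $y\in[y_0,2y_0]$ and $u\le U$. Then $\nu\lesssim z\le2y_0$, so $h(y),h(z)\gtrsim1$ and $\Psi(U)\gtrsim U$.

If $U\nu>1$, put $r_\pm=\min\{U\nu,\nu/\nu_\pm\}\ge1$, and restrict to

$$y\in[y_0,\,2r_-y_0],\qquad 1/z\in[y_0,\,2r_+y_0].$$

There $u\le2C_0U$, $h(y)\gtrsim1/(\nu y)$ and $h(z)\gtrsim z/\nu$. With respect to $dy\,dz/(yz)$, the integrand is at least a multiple of $1/\nu$. The region has measure $\log(2r_-)\log(2r_+)\simeq\ell_-(U)\ell_+(U)$. ∎

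**Lemma A.5.** The ratio $D/V$ is tight. If $D\le2^{-10}$, then also $\nu,\nu_\pm\simeq1$ and

$$\mathbb EV+\operatorname{var}(P_{jj})+\mathbb EY_j\lesssim D .$$

*Proof.* For every $s>0$,

$$\sum_jp_j(s)^2\ge\frac D{4(1+\nu s)^2},\qquad \sum_jw_j(s)\le q_\le(s)+p_>(s)\le\nu(2+s+1/s).$$

For the first inequality, use $p_j(s)\ge p_j/(1+s)$ if $\nu\ge1/2$. Otherwise, keep only the terms $j\le b$ and use $D\le b$.

By (A.11) and (A.2), both $Q$ and $D/\sum_jp_j(K)^2g_j^2$ are tight. So is $1/\omega\le|N|+\sqrt Q$. Hence $D/Y$ is tight for $Y=\|\Sigma^{1/2}X^\dagger\xi\|^2$. Since $Y/V$ has mean one, $D/V$ is tight.

Now let $D\le2^{-10}$. Then $p_j\le1/32$ and $p_j\le\lambda_j\le2p_j$ for all $j$. Also $1\le b/2\le\nu<\nu_0$ and $\nu_\pm\ge1/2$.

A diagonal entry of $(XX^T)^{-1}$ is the inverse squared distance of one row from the span of the others. By eigenvalue interlacing, this squared distance stochastically dominates $\sum_{j>b}p_jg_j^2$. So (A.2) gives $\|\operatorname{tr}(XX^T)^{-1}\|_8\lesssim1$. From

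$$V\le\big(\operatorname{tr}(XX^T)^{-1}\big)^2\sum_j\lambda_j^2\|\xi_j\|^2$$

we get $\|V\|_2\lesssim D$. Finally, $(1-P_{jj})^2+Y_j=\|\Sigma^{1/2}X^\dagger\xi_j\|^2\le V\|\xi_j\|^2$, and the Cauchy–Schwarz inequality applies. ∎

**Lemma A.6 (Mean projection).** For every $j$, we have $\mu_j\simeq q_jL_j$.

*Proof.* We work in the deleted model. For $i\ne j$ put

$$a_{ij}=p_i\,\mathbb P\big(|\mathcal K(1)\setminus\{i,j\}|=b-1\big),\qquad A_j(s)=\sum_{i\ne j}a_{ij}q_i(s).$$

By (A.8),

$$\mathbb P(K\in ds,\,I=i)=h(s)\,\frac{q_j}{q_j(s)}\,a_{ij}\,q_i(s)\,\frac{ds}s. \tag{A.16}$$

Average $q_j(s/R)$ over the two signs of $N$, with the weights in (A.4). This gives

$$\mathbb E\big[P_{jj}\mid K=s,\,I=i,\,g,\,N^2\big]=q_j(s)\,\frac{Q+q_i(s)p_j(s)N^2}{Q+w_j(s)N^2}.$$

Rename $N^2$ as $g_j^2$, so that the denominator is the full sum $Q_s$. The first term of the numerator contributes at most $\mathbb Eq_j(K)$ to $\mu_j$. For the second term, write $1/Q_s=\int_0^\infty e^{-uQ_s}du$ and apply (A.13). We obtain

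$$T_j\le\frac{\mu_j}{q_j}\le T_j+\int_0^\infty h(s)A_j(s)\frac{ds}s,\qquad T_j=\int\varphi_j\sum_{i\ne j}a_{ij}q_i(y)q_i(z)\,d\Pi, \tag{A.17}$$

where

$$\varphi_j=\frac{\lambda_j(\lambda_j+s)}{(\lambda_j+y)(\lambda_j+z)}\quad\text{satisfies}\quad p_j(y)\le\varphi_j\le\sqrt{p_j(y)}\le(1+q_jy)^{-1/2}.$$

*Upper bound.* If $j>b$ and $\nu<1/2$, then $q_j>1/2$ and there is nothing to prove. In all other cases, $a_{ij}\le2\nu$ for $i\le b$. This is trivial if $\nu\ge1/2$. If $j\le b$, the event defining $a_{ij}$ requires $\mathcal K(1)$ to contain an index above $b$, which has probability at most $\nu$. Hence

$$A_j(z)\le2\nu q_\le(z)+\sum_{i>b}p_iq_i(z)\lesssim(1+q_\le(z))\min\{\nu,\,z+\nu_+\}.$$

The last step is clear if $\nu_+\ge\nu/2$. Otherwise $p_i\ge\nu/2$ for $i\le b+1$, and we use $p_iq_i(z)\le zq_i$ for these indices.

By Lemma A.3, the single integral in (A.17) is at most a multiple of $\nu\log(e+1/\nu)\lesssim1$. Also,

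$$T_j\lesssim\int_0^\infty\sigma(y)\sqrt{\frac y{1+q_jy}}\,\frac{dy}y\ \cdot\int_0^\infty\sigma(z)\frac{\min\{\nu,z+\nu_+\}}{\sqrt z}\,\frac{dz}z\lesssim\frac{L_j}{\sqrt\nu}\cdot\sqrt\nu .$$

To see the last bound, split the first integral at $y=1/\nu$. In the second, the integrand is at most $\sqrt{2z}$ for $z\le\nu$ and at most $\nu/\sqrt z$ for $z\ge\nu$.

*Lower bound.* Suppose first that $j\le b$, $q_j\le1/4$, and

$$\sum_{i\ne j}a_{ij}\,q_i(\nu)^2\gtrsim\nu. \tag{A.18}$$

Restrict $T_j$ to $z\in[\nu,2\nu]$ and $y\in[y_0,\,2y_0\nu/(\nu_-+q_j)]$, noting that $\nu_-+q_j\le\nu$. On this region $\varphi_j\gtrsim1$, and (A.10) gives $h(z)\gtrsim1$ and $h(y)\gtrsim1/(\nu y)$. The integrand with respect to $dy\,dz/(yz)$ is thus bounded below, and $T_j\gtrsim L_j$.

Since $\mathrm{Id}-P$ has trace $b$, the upper bound gives

$$\sum_{j>b}(1-\mu_j)=\sum_{j\le b}\mu_j\lesssim q_b+\nu_-\log(e+\nu/\nu_-)\lesssim\nu .$$

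Fix a universal $\nu_1\in(0,1/4]$ such that the left side is at most $1/2$ whenever $\nu\le\nu_1$.

Let $\nu\le\nu_1$. For $j>b$ we have $\mu_j\ge1/2$ and $L_j\simeq1$, which suffices. For $j\le b<i$ we have $a_{ij}\ge p_i(1-2\nu)$ and $q_i(\nu)\gtrsim1$. Hence (A.18) holds for $j\le b$, and $q_j\le\nu\le1/4$.

Let $\nu>\nu_1$. Then $\bar K$ is tight by (A.9) and Lemma A.3. By (A.16) and (A.1), $A_j(1)\ge2c_1$ for a universal $c_1\in(0,\nu_1/2]$. In particular, $\sum_{i\ne j}w_i\ge2c_1$. So $1/Q$ and $R\le2+N^2/Q$ are tight, and (A.7) yields $\mu_j\gtrsim q_j$. This is the claim when $\nu_-+q_j\ge c_1$.

If instead $\nu_-+q_j<c_1$, then $j<b$ and $q_b\ge c_1$. The indices $i<b$ contribute at most $\nu_-<c_1$ to $A_j(1)$. Therefore $\sum_{i\ge b}a_{ij}q_i^2\ge c_1^2$, and (A.18) follows from (A.1). ∎

### A.4 Proofs of Sections 3.1 and 3.4

*Proof of Theorems 3.3 and 3.7.* The bias vanishes when $S=0$, so for the bias we assume $S>0$.

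The law of $P$ is invariant under conjugation by diagonal sign operators. Hence $\mathbb EP$ is diagonal, and Lemmas A.2 and A.6 give

$$\mathcal B_*:=\|\Sigma^{1/2}(\mathbb EP)\Theta^{1/2}\|_{\rm HS}^2=\sum_j\theta_j^2\mu_j^2\simeq\mathcal B .$$

Let $\Delta=\|\Sigma^{1/2}(\bar P-\mathbb EP)\Theta^{1/2}\|_{\rm HS}^2$. Then

$$\tfrac12\mathcal B_*-\Delta\le\mathrm{Bias}\le2\mathcal B_*+2\Delta .$$

It therefore suffices to show that $M^2\mathcal V/\sum_mV_m$ is tight and that, for $t\ge1$,

$$\mathbb P(\Delta>tS\mathcal V)+\mathbb P\Big(\sum_mV_m>tM^2\mathcal V\Big)\lesssim t^{-1/2}. \tag{A.19}$$

Split $\bar P-\mathbb EP$ into its diagonal and off-diagonal parts, and measure both in the norm defining $\Delta$. The diagonal part has mean square $M^{-1}\sum_j\theta_j^2\operatorname{var}(P_{jj})$.

For the other part, conjugate each $P_m$ by independent random signs, which preserves its law. The mean square over the signs is $M^{-2}\sum_mZ_m$, where the $Z_m$ are independent copies of $\sum_j\theta_j^2Y_j$. Markov's inequality, applied conditionally to this part, gives for $x>0$

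$$\mathbb P(\Delta>4x)\le\frac1{Mx}\sum_j\theta_j^2\operatorname{var}(P_{jj})+\frac1{Mx}\,\mathbb E\min\{Z_1,M^2x\}. \tag{A.20}$$

By Lemmas A.2 and A.5, for each $\delta$ there is $c'_\delta>0$ with $\mathbb P(V<2c'_\delta D/(1+\nu))\le\delta/2$. Apply Markov's inequality to the number of machines on which this event occurs. With probability at least $1-\delta$,

$$\sum_mV_m\ge c'_\delta\,\frac{MD}{1+\nu}. \tag{A.21}$$

**Case 1: $\nu\ge\nu_0$ or $D\le2^{-10}$.** Here $\nu\gtrsim1$ and $\mathcal V\simeq D/(M\nu)$. Lemmas A.2 and A.5 bound $\mathbb EV$, $\operatorname{var}(P_{jj})$ and $\mathbb EY_j$ by a multiple of $D/\nu$. So (A.19) follows from (A.20) and Markov's inequality. The required tightness is (A.21).

**Case 2: $\nu<\nu_0$ and $D>2^{-10}$.** By (3.1), $D\simeq b$. Put $x_0=bM\Phi(M)\simeq M^2\mathcal V$.

The function $t\mapsto\log(e+t)/\sqrt{1+t}$ decreases on $[0,\infty)$. Hence $\Phi(U)/U$ is nonincreasing and at most one. In particular, $tx_0\le b(\sqrt tM)^2$, and Lemma A.4 gives

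$$\mathbb P\Big(\sum_mV_m>tx_0\Big)\le\frac{M\,\mathbb E\min\{V,tx_0\}}{tx_0}\lesssim\frac{\Phi(\sqrt tM)}{t\,\Phi(M)}\le t^{-1/2}.$$

The same calculation bounds the second term of (A.20) at $x=tSx_0/M^2$. The first term is $O(1/t)$, because $0\le P_{jj}\le1$ and $x_0\gtrsim M$. This proves (A.19).

For the lower bound, put $U_0=\sqrt{M\Phi(M)}$, so that $M/\sqrt{1+M\nu}\le U_0\le M$. We claim that $\Phi(U_0)\simeq\Phi(M)$. If $M\nu\le1$, this holds because $U_0\simeq M$. If $M\nu>1$, then $U_0\nu\ge\sqrt{M\nu/2}$, so both sides have order $\ell_-(M)\ell_+(M)/\nu$.

Let $1\le t\le U_0^2$ and $U=U_0/\sqrt t$, so that $bU^2=x_0/t$. Then

$$\frac{M\Phi(U)}{U^2}=\frac{t\,\Phi(U)}{\Phi(M)}\ge\frac{\sqrt t\,\Phi(U_0)}{\Phi(M)}\gtrsim\sqrt t .$$

By Lemma A.4, $1-\mathbb Ee^{-(1+V)/bU^2}\gtrsim\Phi(U)/U^2$. Independence of the machines now gives

$$\mathbb P\Big(\sum_m(1+V_m)\le\frac{x_0}t\Big)\le e\,\big(\mathbb Ee^{-(1+V)/bU^2}\big)^M\le e^{1-c\sqrt t}.$$

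Choose $t=t(\delta)\ge1$ with $e^{1-c\sqrt t}\le\delta$. If $t>U_0^2$, then $x_0/t<b$. In either case, with probability at least $1-\delta$,

$$x_0/t\le bM+\sum_mV_m .$$

By (A.21), $bM\lesssim\sum_mV_m/c'_\delta$ with probability at least $1-\delta$. Hence $x_0/\sum_mV_m$ is tight. ∎

*Proof of Proposition 3.4.* Minkowski's inequality and Lemma A.2 give $\|\mathrm{Var}\|_r\lesssim\tau^2D/(M\nu)$.

For the bias we use Khintchine's inequality in a Hilbert space: for random signs $\epsilon_j$ and fixed vectors $f_j$, the $L^r$ norm of $\|\sum_j\epsilon_jf_j\|^2$ is at most $2r\sum_j\|f_j\|^2$. Apply it conditionally, using sign invariance, to

$$W=\Sigma^{1/2}P\Theta^{1/2}=\sum_j\Sigma^{1/2}Pv_j\otimes\Theta^{1/2}v_j .$$

With Lemma A.2, this gives

$$\big\|\|W\|_{\rm HS}^2\big\|_r\le2r\sum_j\theta_j^2\|P_{jj}^2+Y_j\|_r\lesssim r\mathcal Bb/\nu .$$

Symmetrization and a second application, now over the machines, give $\|\Delta\|_r\lesssim r^2\mathcal Bb/(M\nu)$. Conclude with $\mathbb P(Z>e\|Z\|_r)\le e^{-r}$. ∎

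*Proof of Corollary 3.8.* The upper bound is Theorem 3.3. On the event of Theorem 3.7, $\tau^2\mathcal V\le\mathcal E_M/c_\delta$. On the same event,

$$c\mathcal B\le\mathcal E_M+C\delta^{-2}s_0\tau^2\mathcal V\le\big(1+C\delta^{-2}s_0/c_\delta\big)\mathcal E_M .\qquad∎$$

### A.5 Proofs of Sections 3.2 and 3.3

*Proof of Proposition 3.5 and Corollary 3.9.* For $\lambda_j=j^{-a}$, comparison with an integral gives $\kappa\simeq b^{-a}$. Thus $q_j\simeq\min\{1,(j/b)^a\}$ and $D\simeq\nu\simeq\nu_\pm\simeq b$. It follows that $\mathcal V\simeq1/M$ and

$$\mathcal B\simeq\sum_jj^{-a(1+\alpha)}\min\{1,(j/b)^{2a}\}\simeq b^{-\gamma}.$$

The sum $b^{-\gamma}+b/n$ has its smallest order at $b\simeq n^{1/(1+\gamma)}$.

For $\lambda_j=e^{-aj}$, summing geometric series gives $q_\le(s)\le1/2\le p_>(s)$ at $s=\lambda_b/C$, for $C$ large. The reverse inequalities hold at $s=C\lambda_b$. Hence $\kappa\simeq\lambda_b$, $\nu\simeq\nu_\pm\simeq1$ and $D\simeq b$. This gives $\mathcal V\simeq b/M$ and

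$$e^{-2ab}\lesssim\theta_1^2q_1^2\le\mathcal B\lesssim\sum_j\lambda_jq_j^2\lesssim e^{-ab}.$$

The choice $b=\lceil a^{-1}\log n\rceil$ attains the order $\log^2n/n$. No choice does better. If $b\le(4a)^{-1}\log n$, then $\mathcal B\gtrsim n^{-1/2}$, and otherwise $\mathcal V\gtrsim\log^2n/n$. ∎

*Proof of Proposition 3.6.* In the first case, $\nu=Fq_1=(d-F)p_d$. Therefore $\nu^2=\rho F(d-F)p_1q_d\le1$, which forces $p_1,q_d\ge1/2$. So $\nu\simeq\sqrt{\rho F(d-F)}$, $D\simeq b$ and $\nu_\pm\ge\nu/2$.

In the second case, every $p_j$ equals $b/(b+1)$. So $D\simeq b$, $\nu\simeq\nu_-\simeq1$ and $\nu_+=0$.

In the third case, $\sum_jp_j(\rho)<b$, so $\kappa<\rho$. Hence $D\simeq b$, $\nu=p_{b+1}\in[1/2,1]$, $\nu_+=0$ and $\nu_-\le b\rho\le1/M$.

Substituting these values in (3.2) proves the three claims. ∎
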